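# A Short Proof of the Consistency of Empirical Risk Minimization for the Mean Absolute Percentage Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Myttenaere, Golden, Le Grand and Rossi proved that Empirical Risk Minimization is strongly consistent for the Mean Absolute Percentage Error (MAPE) when the target is bounded away from zero. We give a short, self-contained proof of their theorem. It uses no covering numbers and no concentration inequality beyond Markov's: a one-line algebraic identity takes their place. The proof needs only one growth condition, weaker than the original ones, and it extends to targets whose inverse is square integrable.

**Keywords:** Mean Absolute Percentage Error; Empirical Risk Minimization; Consistency; VC-dimension.

## 1. Introduction

When relative errors matter more than absolute ones, a regression model $g$ is often assessed by its Mean Absolute Percentage Error (MAPE), the mean of $|g(x)-y|/|y|$. One may then fit $g$ by minimizing this quantity on the data, over a class of models that grows with the sample size. The main theorem of de Myttenaere, Golden, Le Grand and Rossi [1, Theorem 2] states that this Empirical Risk Minimization (ERM) strategy converges almost surely to the optimal risk.

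Their proof imports two substantial results from [2]: a uniform deviation inequality in terms of covering numbers, and a bound on covering numbers in terms of the Vapnik–Chervonenkis (VC) dimension. Covering numbers can be avoided, either by the classical reduction to level sets [3] or by a recent inequality of Portier [4], which is the closest earlier work. Both alternatives still combine a symmetrization lemma with a sub-Gaussian estimate.

We show that the easiest case of VC theory, that of sets containing no sample point, is enough. We compare each loss with a random threshold, drawn from an interval much longer than the range of the loss. The probability that no loss reaches its threshold is an explicit product, and the logarithm of this product is nearly proportional to the empirical risk.

Section 2 fixes the notations. Section 3 proves a one-sided uniform bound from first principles. Section 4 deduces the consistency theorem and compares the argument with earlier ones. Section 5, which is not needed for that theorem, relaxes the lower bound on the target. Apart from basic integration theory, the only results used without proof are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers.

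## 2. General setting and notations

Let $Z=(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ with $Y\neq0$ almost surely. Let $Z_1,Z_2,\dots$ be independent copies of $Z$, and write $D_n=(Z_1,\dots,Z_n)$. A **model** is a measurable function $g:\mathbb R^d\to\mathbb R$. Its **loss** at $z=(x,y)$, its **risk** and its **empirical risk** are

$$
h_g(z)=\frac{|g(x)-y|}{|y|},\qquad L(g)=\mathbb E\,h_g(Z),\qquad \widehat L_n(g)=\frac1n\sum_{i=1}^n h_g(Z_i).
$$

The convention chosen at $y=0$ plays no role. The **optimal risk** $L^*$ is the infimum of $L$ over all models. It is finite because $L(0)=1$.

For a class of models $G$, we set $\|G\|_\infty=\sup_{g\in G}\sup_x|g(x)|$ and

$$
H^+(G)=\{f_g : g\in G\},\qquad\text{where } f_g(z,t)=\mathbb I_{t\le h_g(z)}.
$$

This is the class denoted $H^+(G,l_{MAPE})$ in [1].

A class $F$ of $\{0,1\}$-valued functions **shatters** a finite set if it realizes every binary labeling of that set. Its **VC-dimension** $VC_{dim}(F)$ is the supremum of the sizes of shattered sets. Its **shatter coefficient** $\mathcal S(F,m)$ is the maximum, over points $w_1,\dots,w_m$, of the number of distinct vectors $(f(w_1),\dots,f(w_m))$ with $f\in F$.

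As in [1], suprema over classes of models are taken to be measurable. The remark after Theorem 1 shows that a measurable estimator would be enough.

## 3. Complexity control for the MAPE

### 3.1. VC-dimension

We first recall a form of the lemma of Sauer, Shelah and Vapnik–Chervonenkis [5, 6, 7], with its usual inductive proof.

**Lemma 1.** *Let $0<r\le1$ and let $V\ge0$ be an integer. If $A\subset\{0,1\}^m$ shatters no set of more than $V$ coordinates, then $|A|\le r^{-V}(1+r)^m$. In particular, if $VC_{dim}(F)\le V$, then*

$$
\mathcal S(F,m)\le r^{-V}e^{rm}.
$$

*Proof.* If $m=0$ or $V=0$, then $|A|\le1$. Otherwise let $A_j=\{a\in\{0,1\}^{m-1}:(a,j)\in A\}$ for $j=0,1$. If $A_0\cup A_1$ shatters a set $I$, then so does $A$. If $A_0\cap A_1$ shatters $I$, then $A$ shatters $I\cup\{m\}$. By induction on $m$,

$$
|A|=|A_0\cup A_1|+|A_0\cap A_1|\le\big(r^{-V}+r^{-(V-1)}\big)(1+r)^{m-1}=r^{-V}(1+r)^m.\qquad\square
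$$

### 3.2. A product inequality

The next proposition is the core of the paper. It rests on the identity

$$
\tfrac12\big[(1-u)(1+v)+(1-v)(1+u)\big]=1-uv. \tag{1}
$$

**Proposition 1.** *Let $s>0$ be such that, almost surely, $s\,h_g(Z)\le1$ for all $g\in G$. Let*

$$
Q(g)=\big(1+sL(g)\big)^n\prod_{i=1}^n\big(1-s\,h_g(Z_i)\big).
$$

*Then $\mathbb E\sup_{g\in G}Q(g)\le\mathcal S(H^+(G),2n)$.*

*Proof.* Let $T$ be uniform on $[0,1/s]$ and independent of $Z$. Extend $D_n$ to $2n$ independent copies $W_1,\dots,W_n,W_1',\dots,W_n'$ of $(Z,T)$, with $W_i=(Z_i,T_i)$. Put

$$
R(g)=\prod_{i=1}^n\big(1-f_g(W_i)\big)\big(1+f_g(W_i')\big)\ \ge 0.
$$

We have $\mathbb E f_g(z,T)=s\,h_g(z)$ whenever $s\,h_g(z)\le1$. Integrating $R(g)$ over all variables except $D_n$ therefore gives exactly $Q(g)$.

For $\sigma\subset\{1,\dots,n\}$, let $R_\sigma(g)$ be obtained from $R(g)$ by exchanging $W_i$ and $W_i'$ for every $i\in\sigma$. These exchanges preserve the joint distribution, so

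$$
\mathbb E\sup_g Q(g)\le\mathbb E\sup_g R(g)=\mathbb E\Big[2^{-n}\sum_\sigma\sup_g R_\sigma(g)\Big].
$$

Now fix the $2n$ points. Each $R_\sigma(g)$ depends on $g$ only through the values of $f_g$ at these points. Choose models $g_1,\dots,g_N$, one for each vector of values that occurs, so that $N\le\mathcal S(H^+(G),2n)$. Bounding the supremum by a sum and applying (1) to each pair $(W_i,W_i')$, we get

$$
2^{-n}\sum_\sigma\sup_g R_\sigma(g)\le\sum_{j=1}^N2^{-n}\sum_\sigma R_\sigma(g_j)=\sum_{j=1}^N\prod_{i=1}^n\big(1-f_{g_j}(W_i)f_{g_j}(W_i')\big)\le N. \tag{2}
$$

$\square$

### 3.3. A one-sided uniform law of large numbers

Taking logarithms turns Proposition 1 into a comparison between $L$ and $\widehat L_n$.

**Proposition 2.** *Let $b\ge1$ be such that, almost surely, $h_g(Z)\le b$ for all $g\in G$. Assume that $VC_{dim}(H^+(G))\le V<\infty$. Let $0<\epsilon<1$ and $r=\epsilon^2/b$. Then*

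$$
\mathbb P\left\{\sup_{g\in G}\left(\frac{L(g)}{1+\epsilon}-\frac{\widehat L_n(g)}{1-\epsilon}\right)>4\epsilon\right\}\le r^{-V}e^{-2nr}.
$$

*Proof.* Take $s=\epsilon/b$, so that $sL(g)$ and all the $s\,h_g(Z_i)$ lie in $[0,\epsilon]$. Since $\log(1+u)\ge u/(1+u)$ for $u>-1$,

$$
\log Q(g)\ge ns\left(\frac{L(g)}{1+\epsilon}-\frac{\widehat L_n(g)}{1-\epsilon}\right).
$$

The event in the statement thus implies $\sup_g Q(g)>e^{4nr}$. By Markov's inequality, Proposition 1 and Lemma 1, its probability is at most $e^{-4nr}\,r^{-V}e^{2nr}$. $\square$

## 4. Consistency and the MAPE

### 4.1. The consistency theorem

**Theorem 1.** *Assume that $|Y|\ge Y_L$ almost surely, for a constant $Y_L>0$. Let $(G_n)_{n\ge1}$ be classes of models such that:*

1. *$G_n\subset G_{n+1}$ for all $n$;*
2. *$\bigcup_nG_n$ is dense in $L^1(\mu)$ for every probability measure $\mu$ on $\mathbb R^d$;*
3. *$V_n=VC_{dim}(H^+(G_n))<\infty$ for all $n$;*
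4. *$B_n=\|G_n\|_\infty<\infty$ for all $n$.*

*Let $\widehat g_n$ minimize $\widehat L_n$ over $G_n$. If*

$$
\lim_{n\to\infty}\frac{V_nB_n\log B_n}{n}=0, \tag{3}
$$

*then $L(\widehat g_n)\to L^*$ almost surely.*

In place of (3), Theorem 2 of [1] assumes both $V_nB_n^2\log B_n/n\to0$ and $n^{1-\delta}/B_n^2\to\infty$ for some $\delta>0$. The first of these conditions already implies (3), because $B_n\to\infty$ (see the start of the proof). Theorem 1 therefore contains the theorem of [1].

*Proof.* Hypothesis 2, applied to the Dirac mass at $0$, shows that the values $g(0)$ for $g\in\bigcup_nG_n$ are dense in $\mathbb R$. As the classes increase, $B_n\to\infty$. For the same reason, the point $(x,y,t)=(0,1,1)$ is shattered for large $n$, so that $V_n\ge1$. Fix $0<\epsilon<1$.

*Approximation.* Let $c=\mathbb E(1/|Y|)$, which is positive and finite, and define the probability measure

$$
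\mu(A)=c^{-1}\,\mathbb E\big(\mathbb I_{X\in A}/|Y|\big).
$$

Choose a model $g^*$ with $L(g^*)\le L^*+\epsilon/2$. It belongs to $L^1(\mu)$, since

$$
c\,\|g^*\|_{L^1(\mu)}=\mathbb E\big(|g^*(X)|/|Y|\big)\le1+L(g^*).
$$

By density, some $g_0\in\bigcup_nG_n$ satisfies $c\,\|g_0-g^*\|_{L^1(\mu)}\le\epsilon/2$. The triangle inequality then gives $L(g_0)\le L^*+\epsilon$. For large $n$ we have $g_0\in G_n$, and hence $\widehat L_n(\widehat g_n)\le\widehat L_n(g_0)$. The strong law of large numbers, applied to the single model $g_0$, yields

$$
\limsup_n\widehat L_n(\widehat g_n)\le L^*+\epsilon\quad\text{almost surely}. \tag{4}
$$

*Estimation.* Apply Proposition 2 to $G_n$ with $b_n=1+B_n/Y_L$ and $r_n=\epsilon^2/b_n$. By (3),

$$
\frac{(V_n+2)\log(1/r_n)}{nr_n}=O\!\left(\frac{V_nB_n\log B_n}{n}\right)\longrightarrow0.
$$

Thus $r_n^{-V_n-2}\le e^{nr_n}$ for large $n$. Using $e^u\ge u^2/2$ for $u\ge0$, we obtain

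$$
r_n^{-V_n}e^{-2nr_n}\le r_n^2\,e^{-nr_n}\le\frac2{n^2}.
$$

By the Borel–Cantelli lemma, almost surely for all large $n$,

$$
\frac{L(\widehat g_n)}{1+\epsilon}\le\frac{\widehat L_n(\widehat g_n)}{1-\epsilon}+4\epsilon. \tag{5}
$$

*Conclusion.* By (4) and (5), almost surely,

$$
\limsup_nL(\widehat g_n)\le(1+\epsilon)\left(\frac{L^*+\epsilon}{1-\epsilon}+4\epsilon\right).
$$

Let $\epsilon\to0$ along a sequence. Since $L(\widehat g_n)\ge L^*$, the theorem follows. $\square$

**Remark (the weighted measure).** The approximation step in [1] works in $L^1(\mathbb P_X)$ and asserts that every model of finite risk belongs to that space. This can fail: if $Y=X\ge1$ has infinite mean, then $g(x)=x$ has zero risk and is not integrable. Working with $\mu$ closes this gap without any new hypothesis.

**Remark (measurability).** Instead of measurable suprema, one may assume only that $(D_n,x)\mapsto\widehat g_n(x)$ is measurable. In Section 3, replace each supremum by the value at the estimator, which in $R_\sigma$ is computed from the exchanged sample. The bound (2) holds pointwise, so $\mathbb E\,Q(\widehat g_n)\le\mathcal S(H^+(G_n),2n)$. This is all that (5) requires.

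### 4.2. Comparison to earlier arguments

All the routes below use a double sample and some form of Lemma 1. The table lists what else each one needs to control the estimation error, once its cited results are unfolded.

| Route | Further ingredients |
|---|---|
| Original proof [1], through Theorems 9.1 and 9.4 of [2] | Symmetrization of tail probabilities, empirical covers, a packing bound, Hoeffding's inequality |
| Level sets and the VC inequality [3, 7] | Symmetrization of tail probabilities, a Hoeffding-type tail bound, integration over levels |
| Portier's inequality [4, Theorem 3] | Uniform thresholds, a dedicated convexity lemma, two symmetrizations by Jensen's inequality, a sub-Gaussian bound |
| Section 3 | Uniform thresholds, identity (1), the bound $\log(1+u)\ge u/(1+u)$ |

The other routes also give two-sided deviation bounds, which Section 3 does not. Consistency of ERM needs only one side, as is well known [3, Chapter 3].

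Several ideas used above are borrowed. The double sample is due to Vapnik and Chervonenkis [7]. Its use for sets containing no sample point is the $\epsilon$-net argument of [8, 9]. Catoni [10] derives VC bounds from exponential moments on a double sample. Random thresholds under subgraphs appear in the covering bounds of Pollard [11] and Haussler [12], and again in [4].

Most closely, Portier treats sets of zero empirical measure as a separate side case [4, proof of inequality (4)]. His computation for that case is our display (2) in different notation. The contribution of the present paper is to see that this side case suffices. With thresholds spread over $[0,b/\epsilon]$ rather than $[0,b]$, integrating it exactly gives Proposition 1 with a small parameter $s$, and no argument for a main case is needed.

## 5. Targets close to zero

The authors of [1] ask whether the lower bound on $|Y|$ can be removed. Under their own first growth condition, the proof above replaces it with a moment assumption.

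**Proposition 3.** *Assume hypotheses 1–4 of Theorem 1. If $\mathbb E(Y^{-2})<\infty$ and $V_nB_n^2\log B_n/n\to0$, then $L(\widehat g_n)\to L^*$ almost surely.*

*Proof.* The proof of (4) needs only $\mathbb E(1/|Y|)<\infty$, so (4) still holds.

Section 3 does not use the particular form of the nonnegative functions $h_g$. We apply it to the clipped losses $\min(h_g,b_n)$ for $g\in G_n$, with $b_n=1+B_n^2$. Their indicators are $f_g(z,t)\,\mathbb I_{t\le b_n}$. A set shattered by these lies in $\{t\le b_n\}$, so their VC-dimension is at most $V_n$.

Clipping does not increase the empirical risk. Since $h_g(Z)\le1+B_n/|Y|$, it decreases the risk by at most

$$
\rho_n=\mathbb E\left(\frac{B_n}{|Y|}-B_n^2\right)_+\le\mathbb E\big(Y^{-2}\,\mathbb I_{|Y|<1/B_n}\big),
$$

and $\rho_n\to0$ by dominated convergence.

With $r_n=\epsilon^2/b_n$, the growth condition again gives $(V_n+2)\log(1/r_n)=o(nr_n)$. Hence (5) holds with $L(\widehat g_n)-\rho_n$ in place of $L(\widehat g_n)$, and we conclude as before. $\square$

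## 6. Conclusion

Strong consistency of ERM for the MAPE follows from a counting lemma, one product inequality and the law of large numbers for a single model. The shorter argument also gives more: $B_n$ replaces $B_n^2$ in the first growth condition of [1], and the second condition is not needed. The lower bound on $|Y|$ can be traded for $\mathbb E(Y^{-2})<\infty$ at the original growth rate. Targets with no such moment, and the regularized kernel estimator of [1], are not treated here.
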